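# Quasi-Score Matching Estimation for the Spatial Autoregressive Model near and beyond Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-score matching estimates the spatial autoregressive (SAR) model without computing $\det(I_n-\lambda W)$. That determinant is also the barrier separating the likelihood from the spatial unit roots, yet the theory of quasi-score matching still assumes that $(I_n-\lambda W)^{-1}$ is bounded. This paper asks what happens without that assumption. For independent homoskedastic errors with four moments, we prove a finite-sample error bound that holds for every weights matrix, every covariate matrix and every $\lambda_0$ at which the model is defined. When $W$ has bounded spectral norm and satisfies an identification condition, and the number of regressors is fixed, the estimator of $\lambda$ is therefore uniformly root-$n$ consistent on any bounded interval, however many unit roots it contains. Gaussian maximum likelihood can be inconsistent under the same conditions, even with Gaussian errors. Under further conditions, which allow symmetric weights, we show that the estimation error solves a random cubic equation. Its limit can change from a normal law to the bimodal cube root of a normal law while the Wald interval remains valid.

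*Keywords:* Linear-quadratic form, score matching, self-normalization, spatial autoregressive model, spatial unit root.

## 1 Introduction

The spatial autoregressive (SAR) model describes responses that depend on one another through a known network. For a response vector $y\in\mathbb R^n$, an $n\times p$ covariate matrix $X$ and an $n\times n$ weights matrix $W=(w_{ij})$, it is
$$y=\lambda_0Wy+X\beta_0+\varepsilon,\tag{1.1}$$
where the errors have mean zero and variance $\sigma_0^2$. Write $\theta=(\lambda,\beta^\top,\sigma^2)^\top$, $S(\lambda)=I_n-\lambda W$ and $S_0=S(\lambda_0)$. We call $\lambda$ a *unit root* if $S(\lambda)$ is singular.

The quasi-maximum likelihood estimator (QMLE; Lee, 2004) involves $\log|\det S(\lambda)|$. Liang and Zou (2023) avoid this expensive term by adapting the score matching of Hyvärinen (2005). The term also sends the log-likelihood to $-\infty$ at every unit root, whereas their objective function is a polynomial in $\lambda$ with no such barriers. Nevertheless, their theory assumes that $S^{-1}(\lambda)$ exists and is bounded over the whole parameter space. This raises a natural question: *does quasi-score matching need to stay away from the unit roots at all?*

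The closest earlier results concern likelihood methods near $\lambda=1$. Lee and Yu (2013) let $\lambda_0$ increase to one under structural conditions on $W$. Rossi and Lieberman (2023) study a shifted profile likelihood for $\lambda_0\le1$. They obtain normal limits for a large class of models in which the row sum norm of $S_0^{-1}$ grows more slowly than $n$, and nonstandard limits at order $n$. Martellosio and Hillier (2020) show that an adjusted likelihood can be finite at a unit root. For score matching with independent replications, the guarantees of Koehler et al. (2023) depend on Poincaré or log-Sobolev constants. For the Gaussian SAR model, the Poincaré constant is $\sigma_0^2\|S_0^{-1}\|^2$.

We allow $S_0^{-1}$ to be arbitrarily large and obtain three results.

(I) For independent homoskedastic errors with four moments, we bound the error of the fitted precision matrix in finite samples, with no condition on $W$ or $X$ except that $S_0$ is nonsingular (Theorem 2). If $\|W\|$ and $p$ are bounded and an identification condition on $W$ holds, then $\hat\lambda$ is root-$n$ consistent uniformly over any bounded interval (Corollary 1).

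(II) The QMLE has no such guarantee. We give a correctly specified Gaussian model in which it is inconsistent, while quasi-score matching is root-$n$ consistent and asymptotically normal (Proposition 1).

(III) Under additional conditions on the errors, the regressors and the asymmetry of $W$, the error $\hat\lambda-\lambda_0$ solves a random cubic equation (Theorem 3). For symmetric $W$ with little spectral mass near $1/\lambda_0$, the usual normal approximation holds exactly when $\|W^2y\|/\sigma_0=o_P(n)$, and the Wald interval remains asymptotically valid when it fails (Corollary 2).

The main tool is a self-normalized inequality for linear-quadratic forms that involves no condition number.

Section 2 recalls the estimator, Section 3 states the theoretical results, Section 4 gives two examples, and Section 5 concludes. Technical lemmas and all proofs are in the supplementary material at the end.

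## 2 Quasi-Score Matching Estimation

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $[A]_s=(A+A^\top)/2$. Let $\mathcal X$ be the column space of $X$, let $P_X=I_n-M_X$ be the orthogonal projection onto it, and put $G_0=WS_0^{-1}$. The case $p=0$ is allowed.

The Gaussian working model has precision matrix and negative score in $y$ given by
$$\Theta(\theta)=\sigma^{-2}S(\lambda)^\top S(\lambda),\qquad \psi(\theta)=\sigma^{-2}S(\lambda)^\top\{S(\lambda)y-X\beta\}.$$
The objective function of Liang and Zou (2023, equation (2.12)) can be written as
$$D_n(\theta)=\tfrac12\|\psi(\theta)\|^2-\operatorname{tr}\Theta(\theta).\tag{2.1}$$
The estimator $\hat\theta=(\hat\lambda,\hat\beta^\top,\hat\sigma^2)^\top$ minimizes (2.1) over $\lambda\in\Lambda$, $\beta\in\mathbb R^p$ and $\sigma^2>0$. The set $\Lambda$ contains $\lambda_0$, and here it may also contain unit roots.

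To avoid assuming that a minimizer exists or is unique, we bound the whole set
$$\mathcal S_n=\{\theta:\lambda\in\Lambda,\ D_n(\theta)\le D_n(\theta_0)\},$$
which contains every minimizer.

Two features of (2.1) matter. First, it is quadratic in the natural parameters, as in the Gaussian linear concentration models of Forbes and Lauritzen (2015). Second, $\Theta(\theta)$ always lies in the span of the three matrices $I_n$, $W+W^\top$ and $W^\top W$.

## 3 Theoretical Results

The usual analysis applies a law of large numbers to the Hessian of $D_n$. Near a unit root, a few linear combinations of the errors can dominate $y$, and the Hessian then does not concentrate. We instead bound the linear part of $D_n$ by its own random quadratic part.

### 3.1 A Self-Normalized Inequality for Linear-Quadratic Forms

We impose one condition on a random vector $\xi\in\mathbb R^n$.

**(C1)** The $\xi_i$ are independent with $\mathrm E\xi_i=0$, $\mathrm E\xi_i^2=1$ and $\mathrm E\xi_i^4\le\mu$, where $\mu\ge3$ is a constant.

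**Theorem 1.** *Assume (C1). Fix a nonsingular $n\times n$ matrix $T$, a linear space $\mathcal D$ of $n\times n$ matrices of dimension at most $k$, where $k\geq 1$, and a subspace $\mathcal U\subset\mathbb R^n$ of dimension at most $m$. Let $\alpha\in(0,1)$ and $N\ge m+12k^4\mu/\alpha$. With probability at least $1-\alpha$, simultaneously for all $\Delta\in\mathcal D$ and all $h\in\Delta T^{-1}\xi+\mathcal U$,*
$$|\xi^\top Th-\operatorname{tr}\Delta|\le3\sqrt N\,\|T\|\,\|h\|+N\|\Delta\|,\tag{3.1}$$
$$\|\Delta\|_F^2\le2\|T\|^2\|h\|^2+N\|\Delta\|^2.\tag{3.2}$$

The constants involve neither $n$ nor $T^{-1}$. By comparison, the limit theorems of Kelejian and Prucha (2001) and Liang and Zou (2023) would require bounds on the matrix $T\Delta T^{-1}$ of the quadratic form. Multivariate self-normalized martingale bounds, such as that of Lai and Wei (1982), carry the logarithm of the size of the Gram matrix, which can be of order $n$ or larger here.

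### 3.2 Finite-Sample Results for the Quasi-Score Matching Estimator

The first assumption allows $W$ and $X$ to be random and arbitrarily dependent.

**Assumption 1.** The matrix $S_0$ is nonsingular and, conditionally on $(W,X)$, the vector $\varepsilon/\sigma_0$ satisfies (C1).

**Theorem 2.** *Under Assumption 1, let $\alpha\in(0,1)$ and $N=2p+1000\mu/\alpha$. With conditional probability at least $1-\alpha$, every $\theta\in\mathcal S_n$ satisfies*
$$\|\Theta(\theta)-\Theta(\theta_0)\|_F\le9\sqrt N\,M_\theta,\qquad\|\psi(\theta)-\psi(\theta_0)\|^2\le40NM_\theta,$$
*where $M_\theta=\max\{\|\Theta(\theta)\|,\|\Theta(\theta_0)\|\}$.*

To pass from the precision matrix to the parameters, define
$$\nu_n=\min\left\{\|a_0I_n+a_1(W+W^\top)+a_2W^\top W\|_F^2:\ a_0^2+a_1^2=1,\ a_2\in\mathbb R\right\}.$$
This measure of identification depends on $W$ alone and can be computed from a few traces.

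**Corollary 1.** *Under Assumption 1, suppose that $\Lambda\subset[-R,R]$ and $\nu_n>0$. Put $r_n=9(1+R\|W\|)^2\sqrt{N/\nu_n}$. On the event in Theorem 2, every $\theta\in\mathcal S_n$ satisfies*
$$|\lambda-\lambda_0|\le\sqrt{1+R^2}\;r_n,\qquad|\sigma^2-\sigma_0^2|\le r_n\max(\sigma^2,\sigma_0^2).$$
*In particular, if $p$ and $R$ are fixed and $\|W\|$ and $n/\nu_n$ are $O_P(1)$, then*
$$\hat\lambda-\lambda_0=O_P(n^{-1/2}),\qquad\hat\sigma^2/\sigma_0^2-1=O_P(n^{-1/2}),$$
*uniformly in $X$ and $\theta_0$.*

Thus $\lambda_0$ may be exponentially close to a unit root, or lie among unit roots whose spacings tend to zero. The matrix $W$ need not be symmetric or diagonalizable. The regressors need no moment condition, and the bound still gives consistency when $p=o(\nu_n)$, $\nu_n\to\infty$ and $\|W\|$ is bounded.

Some identification condition is necessary. For example, if $W$ is symmetric and $W^2=I_n$, then $(\lambda,\sigma^2)$ and $(1/\lambda,\sigma^2/\lambda^2)$ give the same precision matrix, and $\nu_n=0$. Our condition also excludes the time series AR(1) model, for which $\nu_n\le1$.

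For sparse networks there is a simple sufficient condition. If $W$ is nonnegative with zero diagonal and bounded norm, then $\nu_n$ is at least of order $n$ whenever
$$\sum_{i\ne j:\ w_{ij}=w_{ji}=0}\{(W^\top W)_{ij}\}^2\ge cn\quad\text{for some }c>0.\tag{3.3}$$
In words, sufficiently many unlinked pairs are nominated by a common third unit.

### 3.3 Asymptotic Distribution of the Quasi-Score Matching Estimator

We now condition on a realized sequence $(W,X)$ and let $\theta_0$ vary with $n$. Rescaling $y$ does not change $\hat\lambda$, so we set $\sigma_0=1$. Below, $c$, $L$, $R$ and $\eta$ are positive constants.

**Assumption 2.** We have $\Lambda=[-R,R]$, $|\lambda_0|\le R-c$, $\|W\|\le L$ and $\nu_n\ge cn$.

**Assumption 3.** (i) The matrix $X$ has full column rank, $p$ is fixed, $\|X\beta_0\|^2\le Ln$, and $\|S_0^\top x\|\ge c\|x\|$ for all $x\in\mathcal X$. (ii) There is a matrix $F$ such that the columns of $G_0-F$ lie in $\mathcal X$ and $\|S_0F\|+\|S_0^\top F\|\le L$.

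Part (ii) replaces the bound on $S_0^{-1}$. It holds in two main cases.

(a) If $W$ is symmetric, or more generally normal, take $F=G_0$. Since $S_0^\top S_0^{-1}$ is orthogonal, part (ii) holds for *every* admissible $\lambda_0$.

(b) If $\|M_XG_0\|$ is bounded, take $F=M_XG_0$. This includes the classical setting. It also covers $\lambda_0$ on both sides of one when $W\mathbf 1=\mathbf 1$, $\mathbf 1\in\mathcal X$ and $\|M_{\mathbf 1}W\|\le1-c$, because then $M_{\mathbf 1}G_0=(I_n-\lambda_0M_{\mathbf 1}W)^{-1}M_{\mathbf 1}W$. As $\lambda_0\to1$, part (i) requires the column sums of $W$ to vary.

Let $Q$ be the projection onto the orthogonal complement of $S_0^\top\mathcal X$, and let $\gamma=2\operatorname{tr}(S_0^\top W)/\operatorname{tr}(S_0^\top S_0)$. Define
$$B=Q(W^\top+S_0^\top G_0-\gamma S_0^\top),\qquad b=QS_0^\top G_0X\beta_0,$$
$$g=B\varepsilon+b,\qquad v=W^\top F(X\beta_0+\varepsilon).$$
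In case (a), $v=W^\top Wy$ is observable. In case (b), $\|v\|=O_P(\sqrt n)$.

**Assumption 4.** For all $i$, $\mathrm E|\varepsilon_i|^{4+\eta}\le L$ and $\mathrm E\varepsilon_i^4-1-(\mathrm E\varepsilon_i^3)^2\ge c$. In addition, $\max_i|(S_0b)_i|=o(\sqrt n)$.

The second requirement keeps the errors away from two-point distributions, and the last is a Lindeberg condition. Put
$$H_n=\|B\|_F^2+\|b\|^2,\qquad\omega_n^2=\operatorname{Var}(\varepsilon^\top S_0g),\qquad Z_n=\varepsilon^\top S_0g/\omega_n.$$

**Theorem 3.** *Under Assumptions 1–4, a minimizer $\hat\theta$ exists with probability tending to one, $H_n\asymp\omega_n^2\asymp n$, and $Z_n\stackrel d\to N(0,1)$. For any minimizer, $\hat\delta=\hat\lambda-\lambda_0$ satisfies $\hat\delta^2\|v\|=O_P(1)$ and*
$$H_n\hat\delta-3(g^\top v)\hat\delta^2+2\|v\|^2\hat\delta^3=\omega_nZ_n+O_P(1).\tag{3.4}$$

The remainder is $O_P(1)$ however large $\|v\|$ is. Classical theory keeps only the linear term, which gives the sandwich standard error $s_n=\omega_n/H_n$ and the ratio $t_n=\hat\delta/s_n$. The next assumption removes the quadratic term. It says that the nearly singular directions are a vanishing fraction of the whole.

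**Assumption 5.** Let $\Pi$ be the spectral projection of $S_0^\top S_0$ for $[0,n^{-1/2}]$. Then $\operatorname{tr}\Pi+\|\Pi b\|^2=o(n)$.

**Corollary 2.** *Under Assumptions 1–4, $\|v\|=o_P(n)$ implies $t_n\stackrel d\to N(0,1)$. Under Assumptions 1–5, with no restriction on $v$,*
$$t_n+q_nt_n^3=Z_n+o_P(1),\qquad q_n=2\omega_n^2\|v\|^2/H_n^3\asymp\|v\|^2/n^2.\tag{3.5}$$
*Consequently, with $Z\sim N(0,1)$:*

*(i) $\liminf_n\mathrm P(|t_n|\le z)\ge\mathrm P(|Z|\le z)$ for every $z>0$;*

*(ii) $t_n\stackrel d\to Z$ if and only if $\|v\|=o_P(n)$;*

*(iii) if $\|v\|/n\to\infty$ in probability, then $q_n^{1/3}t_n\stackrel d\to Z^{1/3}$, whose density $3x^2e^{-x^6/2}/\sqrt{2\pi}$ is bimodal.*

By (i), the interval $\hat\lambda\pm1.96s_n$ has asymptotic coverage at least 95% without any pretest for a unit root.

For symmetric $W$, we have $B=Q(2W-\gamma S_0)$ and, in the original scale, $b=QWX\beta_0/\sigma_0$. If the errors are also Gaussian, then $\omega_n^2=2\|[S_0B]_s\|_F^2+\|S_0b\|^2$. In this case $s_n$ does not involve $S_0^{-1}$, and its plug-in estimate satisfies $\hat s_n/s_n\to1$ in probability; see Section S.3.

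## 4 Examples

The first example shows that Corollary 1 is false for the QMLE. The network is a directed path together with isolated units.

**Proposition 1.** *Let $n=2m$, let $w_{i,i-1}=1$ for $2\le i\le m$, and let all other weights be zero. Take one regressor, with $x_i=2^{i-m}$ for $i\le m$ and $x_i=0$ otherwise. Let $\lambda_0=2$, $\beta_0=0$, $\varepsilon\sim N(0,I_n)$ and $\Lambda=[-3,3]$. Then Assumptions 1–4 hold and $t_n\stackrel d\to N(0,1)$, but the QMLE of $\lambda$ converges in probability to $1/2$.*

The regressor is deliberately chosen to absorb the explosive component of $y$. The mechanism is related to the inconsistency of least squares in vector autoregressions with common explosive roots (Phillips and Magdalinos, 2013).

The second example locates the transition in Corollary 2. It also concerns the efficiency improved estimator $n^{-1}\|M_XS(\hat\lambda)y\|^2$ of $\sigma_0^2$, which Liang and Zou (2023) recommend in place of $\hat\sigma^2$.

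**Proposition 2.** *Let $W$ be the row-normalized adjacency matrix of a connected undirected regular graph of fixed degree, with second largest eigenvalue at most $1-c$. Let $p=0$, $\varepsilon\sim N(0,I_n)$, $\Lambda=[-2,2]$, and $\lambda_0\to1$ with $\lambda_0\ne1$. Then Assumptions 1–5 hold for large $n$, and:*

*(i) $t_n\stackrel d\to N(0,1)$ if and only if $n|1-\lambda_0|\to\infty$;*

*(ii) if $n|1-\lambda_0|\to0$, then $q_n^{1/3}t_n\stackrel d\to Z^{1/3}$ and $\hat\sigma^2=1+O_P(n^{-1/2})$, whereas the efficiency improved estimator of $\sigma_0^2$ diverges in probability.*

Hence the efficiency improvement does need protection from unit roots, although the original estimator does not.

## 5 Conclusion

For identified weights of bounded norm, quasi-score matching is root-$n$ consistent with no bound on $S_0^{-1}$, a property that the QMLE lacks. Under Assumptions 1–5, a nearby unit root only shrinks the error relative to its normal approximation. This resembles the differencing estimator of Phillips and Han (2008), which keeps a Gaussian limit at a time series unit root. As with that estimator, we make no claim of efficiency, since the likelihood can converge faster near a unit root.

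Two questions remain open: the limit distribution for asymmetric weights outside Assumption 3, and feasible standard errors near a unit root beyond the symmetric Gaussian case.

## Supplementary Material

### S.1 Technical Lemmas

Under (C1), every fixed matrix $A$ satisfies $\mathrm E\,\xi^\top A\xi=\operatorname{tr}A$ and
$$\operatorname{Var}(\xi^\top A\xi)=\sum_i(\mathrm E\xi_i^4-1)a_{ii}^2+\sum_{i<j}(a_{ij}+a_{ji})^2\le\mu\|A\|_F^2.\tag{S.1}$$

The first lemma damps a bounded number of directions, counted by trace, so that no member of a matrix space has a dominant singular value. Choosing a basis by an extremal determinant is an idea of Lewis (1978).

**Lemma 1.** *Let $\mathcal B$ be a linear space of $n\times n$ matrices of dimension at most $k$, let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension at most $m$, and let $\kappa>0$. There is a symmetric $K$ with $0\preceq K\preceq I_n$, $K\mathcal U=\{0\}$ and $\operatorname{tr}(I_n-K)\le m+k^2\kappa$ such that*
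$$\kappa\|K^{1/2}A\|^2\le\|K^{1/2}A\|_F^2\quad\text{for all }A\in\mathcal B.$$

*Proof.* Start with the orthogonal projection $P$ onto $\mathcal U^\perp$. If $P\mathcal B$ contains a nonzero matrix of rank at most $k\kappa$, remove that matrix's column space from the range of $P$. Each such step lowers the dimension of $P\mathcal B$. After $j\le k$ steps, $\operatorname{tr}(I_n-P)\le m+jk\kappa$, the space $P\mathcal B$ has dimension $l\le k-j$, and all its nonzero members have rank at least $r=\lfloor k\kappa\rfloor+1$. If $l=0$, take $K=P$.

Otherwise choose a basis $A_1,\dots,A_l$ of $P\mathcal B$ and write $A(a)=\sum_ia_iA_i$. For positive definite $l\times l$ matrices $\Gamma$, put
$$Y(\Gamma)=\sum_{i,i'}\Gamma_{ii'}A_iA_{i'}^\top,\qquad\phi(\Gamma)=\log\det\{I_n+Y(\Gamma)\}-\kappa\log\det\Gamma.$$
By compactness, the $r$th singular value of $A(a)$ is at least some $s>0$ for all unit vectors $a$. Let $\gamma_1\ge\dots\ge\gamma_l$ be the eigenvalues of $\Gamma$, and let $a$ be a leading unit eigenvector. Then $Y(\Gamma)\succeq\gamma_1A(a)A(a)^\top$, so
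$$\phi(\Gamma)\ge\sum_{i=1}^l\left\{\frac rl\log(1+s^2\gamma_i)-\kappa\log\gamma_i\right\}.$$
Since $r/l>\kappa$, each summand is bounded below and diverges as $\gamma_i\to0$ or $\infty$. Hence $\phi$ attains its minimum. After a change of basis, we may suppose that it does so at $\Gamma=I_l$.

Write $Y=Y(I_l)$ and $K_0=(I_n+Y)^{-1}$. The first-order condition is
$$\operatorname{tr}(A_i^\top K_0A_{i'})=\kappa\,1\{i=i'\}.$$
It gives $\|K_0^{1/2}A(a)\|_F^2=\kappa\|a\|^2$ and $\operatorname{tr}(I_n-K_0)=\operatorname{tr}(K_0Y)=l\kappa$. The Cauchy–Schwarz inequality gives $A(a)A(a)^\top\preceq\|a\|^2Y$, and so $\|K_0^{1/2}A(a)\|^2\le\|a\|^2$.

Finally, $Y=PYP$, so $K_0$ commutes with $P$ and is the identity on its kernel. The matrix $K=K_0P$ therefore satisfies $\operatorname{tr}(I_n-K)\le m+jk\kappa+l\kappa\le m+k^2\kappa$, and it has the other required properties. ∎

The second lemma follows the martingale argument of Kelejian and Prucha (2001), with the spectral norm in place of row sums.

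**Lemma 2.** *Let $\varepsilon$ satisfy (C1) with uniformly bounded moments of order $4+\eta$. Let $A$ be symmetric with $\|A\|=O(1)$, and let $\|\ell\|^2=O(n)$ and $\max_i|\ell_i|=o(\sqrt n)$. If $\varepsilon^\top A\varepsilon+\ell^\top\varepsilon$ has variance at least $cn$, then its standardized version converges to $N(0,1)$.*

*Proof.* Let $U$ be twice the strictly lower triangular part of $A$. Repeated bisection of the index set writes $U/2$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $A$ in disjoint rows and columns. Thus $\|U\|=O(\log n)$.

The centered form is the sum of the martingale differences
$$d_i=a_{ii}(\varepsilon_i^2-1)+\ell_i\varepsilon_i+\varepsilon_i(U\varepsilon)_i.$$
Their conditional variances sum to a constant plus $2\sum_i(a_{ii}\mathrm E\varepsilon_i^3+\ell_i)(U\varepsilon)_i+\|U\varepsilon\|^2$. By (S.1), this sum has variance $O(n\log^2n)=o(n^2)$.

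Take $r=2+\min(\eta/2,2)$. The rows of $U$ have bounded Euclidean norm, so
$$\sum_i\mathrm E|d_i|^r=O\{n(1+\max_i|\ell_i|^{r-2})\}=o(n^{r/2}).$$
Thus the normalized conditional variance tends to one and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) completes the proof. ∎

### S.2 Proofs of Theorems 1–2 and Corollary 1

**Proof of Theorem 1.** Apply Lemma 1 with $\mathcal B=\mathcal DT^{-1}$ and $\kappa=12k^2\mu/\alpha$, so that $\operatorname{tr}(I_n-K)\le N$. Let $C_1,\dots,C_l$, with $l\le k$, be a Frobenius-orthonormal basis of $K^{1/2}\mathcal B$. Then $\|C_i\|^2\le1/\kappa$. Consider the three events
$$\sum_{i,j}\left(\xi^\top C_i^\top C_j\xi-1\{i=j\}\right)^2\le\tfrac14,\tag{S.2}$$
$$\sum_i\left\{\xi^\top TK^{1/2}C_i\xi-\operatorname{tr}(TK^{1/2}C_i)\right\}^2\le\tfrac14N\|T\|^2,\tag{S.3}$$
$$\|(I_n-K)T^\top\xi\|^2\le2N\|T\|^2.\tag{S.4}$$
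By (S.1), the left sides of (S.2) and (S.3) have means at most $k^2\mu/\kappa$ and $k\mu\|T\|^2$. The left side of (S.4) has mean at most $N\|T\|^2$ and variance at most $\mu N\|T\|^4$. By the Markov and Chebyshev inequalities, each event fails with probability at most $\alpha/3$.

Suppose that all three hold. Given $\Delta$ and $h$, put $C=K^{1/2}\Delta T^{-1}$. Since $K$ annihilates $\mathcal U$, we have $C\xi=K^{1/2}h$. Then (S.2) gives
$$\|C\|_F^2\le2\|C\xi\|^2\le2\|h\|^2.$$
Inequality (3.2) follows from
$$\|\Delta\|_F^2=\|CT\|_F^2+\operatorname{tr}\{\Delta^\top(I_n-K)\Delta\}.$$

Next, $\operatorname{tr}(TK^{1/2}C)=\operatorname{tr}(K\Delta)$, in which $T^{-1}$ has cancelled. Therefore
$$\xi^\top Th-\operatorname{tr}\Delta=\left\{\xi^\top TK^{1/2}C\xi-\operatorname{tr}(TK^{1/2}C)\right\}+\xi^\top T(I_n-K)h-\operatorname{tr}\{(I_n-K)\Delta\}.$$
By (S.3) and (S.4), the three terms are bounded in absolute value by $\sqrt{N/2}\,\|T\|\|h\|$, $\sqrt{2N}\,\|T\|\|h\|$ and $N\|\Delta\|$. This proves (3.1). ∎

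**Proof of Theorem 2.** Condition on $(W,X)$. Take $\xi=\varepsilon/\sigma_0$, $T=S_0/\sigma_0$ and $\mathcal D=\operatorname{span}\{I_n,W+W^\top,W^\top W\}$. Let
$$\mathcal U=\mathcal X+W^\top\mathcal X+\mathcal DS_0^{-1}X\beta_0.$$
Theorem 1 applies with $k=3$ and $m=2p+3$, because $N\ge2p+3+972\mu/\alpha$.

Put $\Delta=\Theta(\theta)-\Theta(\theta_0)\in\mathcal D$ and $h=\psi(\theta)-\psi(\theta_0)$. Since $y=S_0^{-1}X\beta_0+T^{-1}\xi$, we have $h\in\Delta T^{-1}\xi+\mathcal U$ and $\psi(\theta_0)=T^\top\xi$. Hence
$$D_n(\theta)-D_n(\theta_0)=\tfrac12\|h\|^2+\xi^\top Th-\operatorname{tr}\Delta.$$
Also $\|T\|^2\le M_\theta$, and $\|\Delta\|\le M_\theta$ because both precision matrices are positive semidefinite. For $\theta\in\mathcal S_n$, (3.1) gives
$$\tfrac12\|h\|^2\le3\sqrt{NM_\theta}\,\|h\|+NM_\theta\le\tfrac14\|h\|^2+10NM_\theta.$$
Thus $\|h\|^2\le40NM_\theta$, and (3.2) gives $\|\Delta\|_F^2\le81NM_\theta^2$. ∎

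**Proof of Corollary 1.** Put $\tau=\sigma^{-2}$, $\tau_0=\sigma_0^{-2}$ and $\bar\tau=\max(\tau,\tau_0)$. Then $M_\theta\le\bar\tau(1+R\|W\|)^2$. By Theorem 2 and the definition of $\nu_n$,
$$(\tau-\tau_0)^2+(\tau\lambda-\tau_0\lambda_0)^2\le\|\Delta\|_F^2/\nu_n\le\bar\tau^2r_n^2.$$
The two bounds follow because
$$\bar\tau|\lambda-\lambda_0|\le|\tau\lambda-\tau_0\lambda_0|+R|\tau-\tau_0|,\qquad\frac{|\tau-\tau_0|}{\bar\tau}=\frac{|\sigma^2-\sigma_0^2|}{\max(\sigma^2,\sigma_0^2)}.\qquad∎$$

**Sufficiency of (3.3).** Let $A=a_0I_n+a_1(W+W^\top)+a_2W^\top W$. The entries in (3.3) give $|a_2|\sqrt{cn}\le\|A\|_F$. By the triangle inequality,
$$a_0^2n+a_1^2\|W+W^\top\|_F^2=\|A-a_2W^\top W\|_F^2=O(\|A\|_F^2).$$
It remains to note that $\|W+W^\top\|_F^2\ge\|W\|_F^2\ge\|W^\top W\|_F^2/\|W\|^2\ge cn/\|W\|^2$. ∎

### S.3 Proofs of Theorem 3 and Corollary 2

We use two facts repeatedly. If $\|A\|=O(1)$ and $\|\ell\|^2=O(n)$, then $\varepsilon^\top A\varepsilon+\ell^\top\varepsilon=\operatorname{tr}A+O_P(\sqrt n)$ by (S.1). If $A$ also has rank at most $p$, then $\|A\varepsilon\|=O_P(1)$.

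**Proof of Theorem 3.**

*Step 1: preliminary bounds.* Let $\rho(\lambda)=\operatorname{tr}\{S(\lambda)^\top S(\lambda)\}$ and $\rho_0=\rho(\lambda_0)$. Since
$$\nu_n\le\|S(\lambda)^\top S(\lambda)\|_F^2\le\|S(\lambda)\|^2\rho(\lambda),$$
we have $\rho\asymp n$ on $\Lambda$ and $\gamma=O(1)$.

The matrix $S_0W^\top F$ has bounded norm. If $|\lambda_0|\le1/(2L)$, this follows from $\|F\|\le2\|S_0F\|$. Otherwise it follows from $\lambda_0S_0W^\top F=S_0F-S_0S_0^\top F$.

The matrix $J=W-FS_0=(G_0-F)S_0$ has its columns in $\mathcal X$. It therefore has rank at most $p$, and $\|J\|\le c^{-1}\|S_0^\top J\|=O(1)$. Consequently,
$$\operatorname{tr}(S_0S_0^\top F)=\operatorname{tr}(S_0^\top W)+O(1),\qquad\operatorname{tr}(S_0W^\top F)=\|W\|_F^2+O(1).$$

Put $\zeta=F(X\beta_0+\varepsilon)$, $e=S_0^\top\varepsilon$ and $u=W^\top\varepsilon+S_0^\top\zeta$. Then $v=W^\top\zeta$, and $g=Q(u-\gamma e)$ because $QS_0^\top F=QS_0^\top G_0$. The norms $\|e\|$, $\|u\|$ and $\|S_0v\|$ are $O_P(\sqrt n)$, and
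$$\|e\|^2=\rho_0+O_P(\sqrt n),\quad e^\top u=\gamma\rho_0+O_P(\sqrt n),\quad e^\top v=\|W\|_F^2+O_P(\sqrt n).\tag{S.5}$$

Let $P=I_n-Q$. By Assumption 3(i), every vector $z$ satisfies
$$\|Pz\|=\sup_{x\in\mathcal X:\ \|S_0^\top x\|\le1}|x^\top S_0z|\le c^{-1}\|P_XS_0z\|.\tag{S.6}$$
In particular, $\|Pe\|=O_P(1)$ and $\|Pv\|=O_P(\sqrt n)$.

*Step 2: the normal limit.* We have $\|B\|=O(1)$, $\|b\|^2=O(n)$ and $BS_0=Q\Delta_*$, where
$$\Delta_*=W^\top S_0+S_0^\top W-\gamma S_0^\top S_0.$$
This matrix is symmetric, with bounded norm and zero trace. Its coefficients on $I_n$ and $W+W^\top$ are $-\gamma$ and $1+\gamma\lambda_0$, so $\|\Delta_*\|_F^2\ge\nu_n/(1+\lambda_0^2)$.

For $A=[S_0B]_s$, it follows that $\operatorname{tr}A=\operatorname{tr}(Q\Delta_*)=O(1)$ and
$$\|A\|_F^2\ge\operatorname{tr}\{(S_0B)^2\}=\|Q\Delta_*Q\|_F^2\ge\|\Delta_*\|_F^2-O(1).$$
Hence $\|A\|_F^2\asymp n$ and $H_n\asymp n$. With $\ell=S_0b$, Assumption 4 gives
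$$\omega_n^2=\sum_i\operatorname{Var}(a_{ii}\varepsilon_i^2+\ell_i\varepsilon_i)+2\sum_{i\ne j}a_{ij}^2\ge\min(c,2)\|A\|_F^2.$$
Thus $\omega_n^2\asymp n$, and Lemma 2 yields $Z_n\stackrel d\to N(0,1)$.

*Step 3: localization.* Put $\delta=\lambda-\lambda_0$, $\tau=\sigma^{-2}$ and $x=X(\beta-\beta_0)+\delta(Wy-\zeta)\in\mathcal X$. For fixed data, $(\delta,x,\tau)$ is a reparametrization of $\theta$. We have $\psi(\theta)=\tau f$, where
$$f=S(\lambda)^\top(\varepsilon-\delta\zeta-x)=e+d,\qquad d=-\delta u+\delta^2v-S(\lambda)^\top x.\tag{S.7}$$
By Theorem 2 and Corollary 1, uniformly over $\mathcal S_n$, both $\delta$ and $\tau-1$ are $O_P(n^{-1/2})$, and $\|\tau f-e\|=O_P(1)$. Therefore $\|d\|=O_P(1)$.

Multiplying $d$ by $S_0$ and using Step 1 gives $\|S_0S(\lambda)^\top x\|=O_P(1)$. For $x\ne0$, we have $\|S_0S_0^\top x\|\ge\|S_0^\top x\|^2/\|x\|\ge c^2\|x\|$. Since $\delta=o_P(1)$, this bounds $x$, and (S.7) then bounds $\delta^2v$:
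$$\|x\|=O_P(1),\qquad\delta^2\|v\|=O_P(1),\tag{S.8}$$
uniformly over $\mathcal S_n$. With probability tending to one, $\mathcal S_n$ is thus a nonempty compact subset of the interior of the parameter space. A minimizer then exists and satisfies the first-order conditions.

*Step 4: the cubic equation.* Evaluate all quantities at a minimizer. Since $D_n=\tau^2\|f\|^2/2-\tau\rho(\lambda)$, eliminating $\tau$ from the first-order conditions gives
$$P_XS(\lambda)f=0,\qquad f^\top(-u+2\delta v+W^\top x)=\|f\|^2\rho'(\lambda)/\rho(\lambda).\tag{S.9}$$

Both $\|P_XWe\|$ and $\|P_XS_0e\|$ are $O_P(1)$. The first equation therefore gives $\|P_XS_0f\|=|\delta|\,\|P_XWf\|=O_P(n^{-1/2})$. By (S.6), $\|Pf\|=O_P(n^{-1/2})$. Applying $P$ to (S.7) shows that $S_0^\top x$ differs from $P(e-\delta u)$ by $O_P(n^{-1/2})$ in norm. Hence
$$x^\top S_0u=e^\top Pu-\delta\|Pu\|^2+O_P(1).$$

Now expand the left side of the second equation in (S.9), using $f=e+d$. By Step 1 and (S.8), each of
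$$e^\top W^\top x,\quad d^\top W^\top x,\quad\delta x^\top S_0v,\quad\delta x^\top Wu,\quad\delta^2x^\top Wv$$
is $O_P(1)$. The remaining terms are
$$-e^\top u+2\delta e^\top v+\delta(u-\delta v)^\top(u-2\delta v)+x^\top S_0u.$$
So the left side equals
$$-e^\top Qu+2\delta\|W\|_F^2+\delta\|Qu\|^2-3\delta^2u^\top v+2\delta^3\|v\|^2+O_P(1).$$

For the right side, (S.5), (S.7) and a Taylor expansion give
$$\|f\|^2=\|e\|^2-2\delta\gamma\rho_0+O_P(1),\qquad\frac{\rho'(\lambda)}{\rho(\lambda)}=-\gamma+\delta\left(\frac{2\|W\|_F^2}{\rho_0}-\gamma^2\right)+O_P(n^{-1}).$$
Their product is $-\gamma\|e\|^2+\delta\gamma^2\rho_0+2\delta\|W\|_F^2+O_P(1)$. Equating the two sides,
$$\delta(\|Qu\|^2-\gamma^2\rho_0)-3\delta^2u^\top v+2\delta^3\|v\|^2=e^\top Qu-\gamma\|e\|^2+O_P(1).$$

Finally, (S.5) and the bounds on $Pe$ and $Pv$ give
$$\|Qu\|^2-\gamma^2\rho_0=\|g\|^2+O_P(\sqrt n)=H_n+O_P(\sqrt n),$$
$$u^\top v=g^\top v+O_P(n),\qquad e^\top Qu-\gamma\|e\|^2=e^\top g+O_P(1).$$
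Since $e^\top g=\omega_nZ_n$ and $\delta=O_P(n^{-1/2})$, equation (3.4) follows. ∎

**Proof of Corollary 2.** If $\|v\|=o_P(n)$, the quadratic and cubic terms in (3.4) are $o_P(\sqrt n)$, so $t_n=Z_n+o_P(1)$.

Under Assumption 5, $\|\Pi g\|=o_P(\sqrt n)$ and $\|(I_n-\Pi)v\|\le n^{1/4}\|S_0v\|=O_P(n^{3/4})$. By (S.8),
$$\hat\delta^2|g^\top v|\le\|\Pi g\|\,\hat\delta^2\|v\|+\hat\delta^2\|g\|\,\|(I_n-\Pi)v\|=o_P(\sqrt n).$$
Dividing (3.4) by $\omega_n$ gives (3.5). Since $q_n\ge0$,
$$|t_n|+q_n|t_n|^3=|Z_n|+o_P(1),$$
which proves (i).

For the remaining direction of (ii), suppose that $t_n\stackrel d\to Z$. The nonnegative variable $\arctan(|t_n|+q_n|t_n|^3)-\arctan|t_n|$ then has mean tending to zero. As $t_n$ is tight, $q_n|t_n|^3=o_P(1)$. As $Z$ has no atom at zero, $q_n=o_P(1)$.

In (iii), $q_n\to\infty$ forces $t_n=o_P(1)$. Hence $q_nt_n^3=Z_n+o_P(1)$, and we take real cube roots. ∎

**The plug-in standard error.** Let $W$ be symmetric and the errors Gaussian. With $F=G_0$, (S.8) reads $\|X(\hat\beta-\beta_0)\|=O_P(1)$. By Assumption 3(i) and $\rho\asymp n$, both $Q$ and $\gamma$ are uniformly Lipschitz functions of $\lambda$ near $\lambda_0$. The plug-in versions therefore satisfy $\|\hat B-B\|=O_P(n^{-1/2})$ and $\|\hat b-b\|=O_P(1)$. Thus $H_n$ and $\omega_n^2$ are estimated with error $O_P(\sqrt n)$, and $\hat s_n/s_n\to1$ in probability. ∎

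### S.4 Proofs of Propositions 1–2

**Proof of Proposition 1.** Let $m\ge2$. The matrix $W^\top W$ is diagonal and vanishes on the isolated units, while $W+W^\top$ has $2(m-1)$ off-diagonal ones. Hence $\nu_n\ge m$. Also $\|W\|=1$, $(S_0^\top x)_m=1$ and $\|x\|^2\le4/3$.

The nonzero entries of $G_0$ are $2^{i-1-j}$ for $j<i\le m$. Let $F_{ij}=-2^{i-1-j}$ for $i\le j\le m$, and let $F_{ij}=0$ otherwise. Every column of $G_0-F$ is a multiple of $x$, and
$$\|F\|\le1,\qquad\operatorname{tr}F=-m/2,\qquad\|F\|_F^2=m/3+O(1).$$
Assumptions 1–4 hold with $b=0$ and $\|v\|=O_P(\sqrt n)$, so Corollary 2 gives the normal limit.

Since $\det S(\lambda)\equiv1$, the QMLE minimizes
$$\|M_XS(\lambda)y\|^2=\|M_X\{\varepsilon-(\lambda-2)F\varepsilon\}\|^2.$$
The unrestricted minimizer is
$$2+\frac{\varepsilon^\top M_XF\varepsilon}{\|M_XF\varepsilon\|^2}=2+\frac{-m/2+O_P(\sqrt n)}{m/3+O_P(\sqrt n)}\stackrel P\to\frac12.$$
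It lies in $\Lambda$ with probability tending to one. ∎

**Proof of Proposition 2.** For large $n$, every vertex has another vertex at distance exactly two, so (3.3) holds. The spectral gap makes $S_0$ nonsingular and gives $\operatorname{tr}\Pi\le1$. With $F=G_0$ and $b=0$, Assumptions 1–5 follow.

Put $\chi=\mathbf 1^\top\varepsilon/\sqrt n\sim N(0,1)$. Separating the eigenvector $\mathbf 1$ shows that both $\|v\|^2=\|W^2y\|^2$ and $\|Wy\|^2$ equal
$$\chi^2/(1-\lambda_0)^2+O_P(n).$$
Corollaries 1 and 2 now give (i) and the first two claims in (ii).

In case (ii), Corollary 2(iii) also shows that $|\hat\delta|$ has exact order $n^{-1/2}(\|v\|/n)^{-2/3}$ in probability. Hence $|\hat\delta|\,\|Wy\|/\sqrt n$ has exact order $(\|v\|/n)^{1/3}$, which diverges. Since $S(\hat\lambda)y=\varepsilon-\hat\delta Wy$ and $\|\varepsilon\|=O_P(\sqrt n)$, the estimator $n^{-1}\|S(\hat\lambda)y\|^2$ diverges in probability. ∎

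## References

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications*, 473:261–283.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics*, 104:219–257.

Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: The view from isoperimetry. *International Conference on Learning Representations*. arXiv:2210.00726.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10:154–166.

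Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

Lee, L.-F. and Yu, J. (2013). Near unit root in the spatial autoregressive model. *Spatial Economic Analysis*, 8:314–351.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212.

Liang, X. and Zou, T. (2023). Quasi-score matching estimation for spatial autoregressive model with random weights matrix and regressors. arXiv:2305.19721.

Martellosio, F. and Hillier, G. (2020). Adjusted QMLE for the spatial autoregressive parameter. *Journal of Econometrics*, 219:488–506.

Phillips, P. C. B. and Han, C. (2008). Gaussian inference in AR(1) time series with or without a unit root. *Econometric Theory*, 24:631–650.

Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29:808–837.

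Rossi, F. and Lieberman, O. (2023). Spatial autoregressions with an extended parameter space and similarity-based weights. *Journal of Econometrics*, 235:1770–1798.
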